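\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\barpi}{{\overline{\pi}}}
\newcommand{\hQ}{\widehat{\cQ}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\vis}{\mathfrak{v}_{\barpi}^{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The implicit bias of actor-critic\\needs no mixing analysis}}
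\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Ji, and Telgarsky showed that linear actor-critic, run along one trajectory without
projections or forced exploration, approaches optimal value while staying in a KL ball around
the maximum entropy optimal policy. We give a short, elementary proof, with the same algorithm,
parameter orders, and bound. Mixing times and stationary distributions play no role in it: the
cross terms in the TD analysis telescope along the trajectory, and the only thing asked of the
Markov chain is that each state can be reached within $|\cS|$ steps. The proof also covers
periodic chains and gives a smaller failure probability. The linear MDP hypothesis enters, as in
the original, only through linearity of $Q$ functions. A four-state example shows that the
first-moment formula by which the original states this hypothesis is too weak for the theorem.
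\end{abstract}

\section{Overview}\label{sec:overview}

An agent which learns from one uninterrupted trajectory sees only the states that its own
policy takes it to. Poor value estimates can therefore lead to poor data, and from there to
worse estimates. Most analyses break this cycle by forcing exploration or by assuming that all
policies mix. \citet{hjt} showed that plain actor-critic breaks it unaided: its policies stay
within bounded Kullback-Leibler (KL) divergence of the maximum entropy optimal policy, and so
they keep exploring.

Most of their proof serves one purpose, which is to compare the samples seen by the
temporal-difference (TD) critic with samples from a stationary distribution. Mixing times are
first bounded over a KL ball, by way of return times, conductance, the Lov\'asz--Simonovits
theorem, and a coupling with lazy chains. TD is then analyzed by an induction which delays the
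iterates by a mixing time and couples the data to stationary data. A further induction, using
Azuma's inequality, joins the critic to the actor.

\textbf{Contribution.}
This note proves their theorem (cf.\ Theorem~\ref{thm:main}) without making that comparison.
The actor analysis, and the idea of feeding its KL bound back to the critic, are theirs. The
rest is replaced as follows.
\begin{enumerate}
\item \textbf{Critic analysis via telescoping.}
Stationarity is traditionally used to say that the current and next samples have equal mean
squared error. Along a trajectory, the next sample becomes the current one a step later, so the
difference of the two squared errors telescopes. This controls unprojected TD on the pairs it
visits, with no assumption on the chain (cf.\ Lemma~\ref{lem:path}).

\item \textbf{Exploration via reachability.}
Policies in the KL ball reach every state within $|\cS|$ steps with probability bounded below,
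and TD barely moves in that time. Accuracy on visited pairs thus transfers to all states
(cf.\ Lemmas~\ref{lem:reach} and~\ref{lem:td}). One application of Markov's inequality then
shows that the policies are unlikely ever to leave the ball.
\end{enumerate}

\subsection{Setting and main results}\label{sec:setting}

The environment and Algorithm~\ref{alg} are those of \citet{hjt}. Value functions $\cV_\pi$,
$Q$ functions $\cQ_\pi$, and other standard objects are recalled in Section~\ref{sec:notation}.

\begin{assumption}\label{ass:mdp}
The Markov decision process (MDP) has a set
$\cS\subseteq\{s\in\R^d : 1/2\le\|s\|\le1\}$ of $n<\infty$ states, actions
$\cA=\{\mathbf e_1,\dots,\mathbf e_k\}\subseteq\R^k$, rewards in $[0,1]$, and discount factor
$\gamma\in(0,1)$. Some optimal policy induces an irreducible chain on $\cS$.
\end{assumption}

The \emph{linear softmax policy} with weights $W\in\R^{d\times k}$ is
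$\pi(s,a)\propto\exp(s^\T Wa)$.

\begin{algorithm}[t]
\caption{Linear actor-critic on one trajectory \citep{hjt}.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Given:} $t$ rounds of $N$ steps each, and step sizes $\theta,\eta>0$.
\STATE Start from $W_0:=0$ and any pair $(s_{0,0},a_{0,0})$.
\FOR{$i=0,\dots,t-1$}
\STATE \textbf{Critic:} extend the trajectory from $(s_{i,0},a_{i,0})$ for $N$ steps using
$\pi_i$, the linear softmax policy with weights $W_i$. Let $U_{i,0}:=0$, and for $j<N$ let
\[
U_{i,j+1}:=U_{i,j}-\eta\bigl(s_{i,j}^\T U_{i,j}a_{i,j}
-\gamma s_{i,j+1}^\T U_{i,j}a_{i,j+1}-r_{i,j}\bigr)\,s_{i,j}a_{i,j}^\T .
\]
\STATE \textbf{Actor:} let $\hU_i:=\frac1N\sum_{j<N}U_{i,j}$ and $W_{i+1}:=W_i+\theta\hU_i$.
\STATE Carry over $(s_{i+1,0},a_{i+1,0}):=(s_{i,N},a_{i,N})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:maxent}
Under Assumption~\ref{ass:mdp}, the unique maximum entropy optimal policy $\barpi$ is uniform on
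the set $\cA_s$ of optimal actions in each state $s$. Its chain is irreducible, and hence has a
stationary distribution.
\end{lemma}

The second assumption lets the critic represent its target.

\begin{assumption}\label{ass:linear}
For each linear softmax policy $\pi$ there is a matrix $U_\pi\in\R^{d\times k}$ with
$\cQ_\pi(s,a)=s^\T U_\pi a$ for all $(s,a)\in\cS\times\cA$.
\end{assumption}

This holds in every \emph{linear MDP} in the sense of \citet{jin}, and in particular in every
tabular MDP. Indeed, if $\E[r\mid s,a]=s^\T Ya$ and $\Pr[s'\mid s,a]=s^\T M_{s'}a$, then
$U_\pi=Y+\gamma\sum_{s'}\cV_\pi(s')M_{s'}$ will do.

\citet{hjt} cite this notion of linear MDP, and explain in their Section~1.2 that they use it
only to make the TD fixed point equal to $\cQ_\pi$. Assumption~\ref{ass:linear} is thus the
hypothesis on which their proof runs. The formula they display, however, asks only that
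\begin{equation}\label{eq:moments}
\E[r\mid s,a]\quad\text{and}\quad\E[s'\mid s,a]\quad\text{be linear functions of }sa^\T .
\end{equation}
Their Appendix~C.2 derives linearity of $\cQ_\pi$ from \eqref{eq:moments} by treating
$s\mapsto\sum_a\pi(s,a)sa^\T$ as a linear map, which in general it is not. No proof can work
from \eqref{eq:moments} alone, as Proposition~\ref{prop:example} below shows.

In the main result, $K_{\vis}$ is the KL divergence between action distributions, averaged over
the discounted visitation distribution of $\barpi$ started at $s$.

\begin{theorem}[Main theorem of \citealp{hjt}]\label{thm:main}
Let Assumptions~\ref{ass:mdp} and~\ref{ass:linear} hold. For $t\ge2$ there are choices
\[
\theta=\Theta\Bigl(\frac1{t^{13/16}(\ln t)^{1/4}}\Bigr),\qquad
N=\Theta(t^2\ln t),\qquad
\eta=\Theta\Bigl(\frac1{\sqrt{N\ln N}}\Bigr),
\]
with hidden constants depending only on the MDP, such that with probability at least
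$1-t^{-1/8}$ the policies of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
K_{\vis}(\barpi,\pi_i)+\theta(1-\gamma)\sum_{j<i}\bigl(\cV_\barpi(s)-\cV_{\pi_j}(s)\bigr)
\le\ln k+\frac1{(1-\gamma)^2}
\qquad\text{for all }s\in\cS,\ i\le t.
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:example}
There is an MDP with four states and two actions which satisfies Assumption~\ref{ass:mdp} and
\eqref{eq:moments}, in which $\barpi$ is aperiodic, and in which \eqref{eq:main} fails for every
sequence of linear softmax policies once $\theta t$ exceeds an absolute constant.
\end{proposition}

\begin{remark}[Discussion of Theorem~\ref{thm:main}]\leavevmode
\begin{enumerate}
\item \textbf{Other parameters.}
The proof gives a constant $C\ge1$, depending only on the MDP, such that for all $\theta>0$,
$N\ge n$, and $\eta\le1/(10\sqrt N)$,
\begin{equation}\label{eq:general}
\Pr[\text{\eqref{eq:main} fails}]\le Ct\Bigl(\frac{\theta}{\sqrt{\eta N}}+\theta^2\Bigr).
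\end{equation}
For parameters of the stated orders this is $O(t^{-5/16})$. So when $t$ is large, any choice of
the hidden constants works.

\item \textbf{Rate.}
Keeping $N$ and $\eta$ but taking $\theta=\Theta(\delta/\sqrt t)$ gives average suboptimality
$\epsilon$ with probability $1-\delta$ after $\widetilde O((\delta\epsilon)^{-6})$ samples. The
original analysis uses $\widetilde O(\epsilon^{-16})$ samples and has
$\delta\approx\epsilon^{2/3}$; at that confidence, $\widetilde O(\epsilon^{-10})$ suffice here.

\item \textbf{Periodicity.}
The original mixing lemma needs $\barpi$ to be aperiodic. The present proof does not.
\end{enumerate}
\end{remark}

After related work and notation, Section~\ref{sec:md} treats the actor,
Section~\ref{sec:sampling} treats the critic, and Section~\ref{sec:open} lists open problems.
Complete proofs are in the appendices. They use no result of \citet{hjt}; beyond elementary
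probability, they rely only on the Bellman equations and Hoeffding's lemma.

\subsection{Further related work}\label{sec:related}

\paragraph{Mirror descent in MDPs.}
Running exponential weights in each state and combining the regrets through the performance
difference lemma \citep{kakade} goes back to \citet{evendar}; see also \citet{agarwal}. Keeping
the final KL term, and deducing from it that $\pi_i$ dominates a multiple of $\barpi$, is due to
\citet{hjt}. Lemmas~\ref{lem:md} and~\ref{lem:reach} are direct versions of these ideas.

\paragraph{TD with Markov data.}
The standard analysis studies the mean update under the stationary distribution
\citep{tvr,bhandari}. Since the work of \citet{hjt}, unprojected TD has been analyzed by coupling
with projected iterates \citep{telgarsky}, and by self-bounding inductions \citep{lee25,lee26},
the latter using the Poisson equation. These results take a mixing bound as input, so
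substituting them into the original proof leaves its mixing analysis in place. The short proof
of \citet{mitra} also needs a lower bound on the eigenvalues of the feature covariance. No such
bound holds uniformly over the KL ball, where suboptimal actions can be arbitrarily rare. On the
other hand, all of these analyses allow value functions which are not linear, and ours does not.

\paragraph{TD on arbitrary sequences.}
The closest antecedents of Lemma~\ref{lem:path} are in online learning. \citet{schapire} bound
the cumulative prediction error of a variant of TD \citep{sutton} with no statistical
assumptions, and \citet{sun} do so for stable no-regret methods applied to the Bellman residual.
Lemma~\ref{lem:path} combines their pathwise viewpoint with the familiar fact that the Bellman
residuals of $\cQ_\pi$ are martingale differences. What this note adds is that such a bound,
together with reachability, is all that the actor needs.

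\paragraph{Exploration without uniform mixing.}
\citet{li} and \citet{ju} develop implicit exploration for policy mirror descent, and
\citet{hamza} analyze an off-policy actor-critic under irreducibility alone. These works attain
the much better sample complexity $\widetilde O(\epsilon^{-2})$, but with other critics, mirror
maps, or sampling schemes. We know of no earlier proof of Theorem~\ref{thm:main} other than the
original.

\subsection{Notation}\label{sec:notation}

Write $H:=1/(1-\gamma)$, and let $\rho:=\ln k+H^2$ be the right side of \eqref{eq:main}. A policy
$\pi$ induces a transition matrix $P_\pi$ on $\cS$. The expected discounted reward
$\E\sum_{j\ge0}\gamma^jr_j$ under $\pi$ is $\cV_\pi(s)$ when $s_0=s$, and $\cQ_\pi(s,a)$ when
$(s_0,a_0)=(s,a)$; both lie in $[0,H]$. A policy is optimal if it maximizes $\cV_\pi(s)$ for
every $s$. Inequalities between policies or matrices are entrywise.

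For functions on $\cS\times\cA$, put $\ip fg_s:=\sum_af(s,a)g(s,a)$. Let
$K_s(\barpi,\pi):=\ip{\barpi}{\ln(\barpi/\pi)}_s\ge0$ and $K_\nu:=\E_{s\sim\nu}K_s$. The
visitation distribution $\vis$, normalized to have mass one, is row $s$ of
$(1-\gamma)\sum_{l\ge0}\gamma^lP_\barpi^l=(1-\gamma)(I-\gamma P_\barpi)^{-1}$. By the Bellman
equations, the vector $(\ip{\cQ_\pi}{\barpi-\pi}_{s'})_{s'\in\cS}$ equals
$(I-\gamma P_\barpi)(\cV_\barpi-\cV_\pi)$. This gives the performance difference lemma,
\begin{equation}\label{eq:pdl}
\E_{s'\sim\vis}\ip{\cQ_\pi}{\barpi-\pi}_{s'}=(1-\gamma)\bigl(\cV_\barpi(s)-\cV_\pi(s)\bigr).
\end{equation}

Matrices in $\R^{d\times k}$ carry the Frobenius inner product and norm. Critic errors are
measured in the seminorm
\[
\|U\|_\pi:=\sum_{s,a}\pi(s,a)\,|s^\T Ua| .
\]
We always take $U_\pi$ of least norm. It is then the image of $\cQ_\pi\in[0,H]^{\cS\times\cA}$
under the pseudoinverse of the fixed linear map $U\mapsto(s^\T Ua)_{s,a}$. Hence there is a
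constant $B\ge H$, depending only on the MDP, with $\|U_\pi\|\le B$ for all linear softmax $\pi$.
Assumptions~\ref{ass:mdp} and~\ref{ass:linear} are in force in all the lemmas below.

\section{Mirror descent tools}\label{sec:md}

With $\hQ_i(s,a):=s^\T\hU_ia$, the actor performs the exponential weights update
$\pi_{i+1}\propto\pi_i\exp(\theta\hQ_i)$ in each state. Let $L_i(s)$ denote the left side of
\eqref{eq:main}. Since $\pi_0$ is uniform, $L_0(s)\le\ln k$, so the task is to show that $L_i(s)$
grows by at most $H^2$ in total. One round contributes the following.

\begin{lemma}\label{lem:md}
If $\pi_i\ge c\,\barpi$ for some $c\in(0,1]$, then for every state $s$,
\[
L_{i+1}(s)-L_i(s)\le\Delta_i:=\frac\theta c\,\|\hU_i-U_{\pi_i}\|_{\pi_i}
+\frac{\theta^2}2\|\hU_i\|^2 .
\]
\end{lemma}

The first term weights each action by $\pi_i$. The critic may therefore be inaccurate on actions
that it rarely sees, as long as $\|\hU_i\|$ stays moderate.

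\section{Sampling tools}\label{sec:sampling}

It remains to bound $\E\Delta_i$ while $\pi_i$ lies in the KL ball
\[
\cP:=\bigl\{\pi : K_{\vis}(\barpi,\pi)\le\rho\text{ for all }s\in\cS\bigr\}.
\]
The next lemma contains everything we need about this ball and its Markov chains.

\begin{lemma}\label{lem:reach}
There are constants $c\in(0,1]$ and $p>0$, depending only on the MDP, such that every
$\pi\in\cP$ satisfies $\pi\ge c\,\barpi$ and $\sum_{l=0}^{n-1}P_\pi^l(s,s')\ge p$ for all states
$s,s'$.
\end{lemma}

Turning to TD, fix a linear softmax policy $\pi$, and let $(s_j,a_j,r_j)_{j\ge0}$ be an infinite
trajectory which starts at an arbitrary pair $(s_0,a_0)$ and then follows $\pi$. Let
$U_0=0,U_1,\dots$ be the TD iterates of Algorithm~\ref{alg} along it, and set
\[
\hU:=\frac1N\sum_{j<N}U_j,\qquad x_j:=s_ja_j^\T,\qquad D_j:=U_j-U_\pi,\qquad z_j:=\ip{x_j}{D_j}.
\]
Thus $z_j$ is the error of the current iterate at the current pair. Steps after the $N$th do not
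affect $\hU$, and appear only in the analysis. The first TD bound holds whether or not
$\pi\in\cP$.

\begin{lemma}\label{lem:path}
If $\eta\le1/(10\sqrt N)$, then for every $m\le2N$,
\[
\E\|D_m\|^2+2\eta(1-\gamma)\sum_{j<m}\E z_j^2\le2B^2
\qquad\text{and}\qquad
\E\|D_{m+1}-D_m\|\le5\eta B .
\]
\end{lemma}

The reason is that, up to mean-zero noise and terms of order $\eta^2$, one step changes
$\|D_j\|^2$ by
\begin{equation}\label{eq:telescope}
-2\eta z_j(z_j-\gamma z_{j+1})\le-2\eta(1-\gamma)z_j^2+\eta\gamma\,(z_{j+1}^2-z_j^2).
\end{equation}
This inequality is just $2z_jz_{j+1}\le z_j^2+z_{j+1}^2$, and its last term telescopes whatever
the law of the trajectory may be.

To pass from visited pairs to all states, we test $D_j$ on the next $n$ pairs of the trajectory.
By Lemma~\ref{lem:reach}, their absolute errors add up to at least $p\|D_j\|_\pi$ in conditional
expectation. Since TD moves slowly, these errors are close to $|z_{j+1}|,\dots,|z_{j+n}|$.

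\begin{lemma}\label{lem:td}
If $\pi\in\cP$, $N\ge n$, and $\eta\le1/(10\sqrt N)$, then with $C_0:=nB(\sqrt H+n)/p$,
\[
\E\|\hU\|^2\le6B^2
\qquad\text{and}\qquad
\E\|\hU-U_\pi\|_\pi\le\frac{C_0}{\sqrt{\eta N}} .
\]
\end{lemma}

Theorem~\ref{thm:main} now follows quickly. Before \eqref{eq:main} first fails, the policies lie
in $\cP$, so each $\Delta_i$ has conditional mean $O(\theta/\sqrt{\eta N}+\theta^2)$. A failure
requires these nonnegative terms to add up to more than $H^2$, and Markov's inequality gives
\eqref{eq:general}. Appendix~\ref{app:main} has the details.

\section{Discussion and open problems}\label{sec:open}

The implicit bias helps the critic by keeping all states reachable. That the policies in the
ball also mix, when $\barpi$ is aperiodic, is not needed. Two questions remain.

\paragraph{Constants and confidence.}
The constant $p$ can be exponentially small in $n$, and Markov's inequality makes the sample
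size polynomial in $1/\delta$. Can an equally short argument improve either dependence?

\paragraph{Beyond finite linear models.}
Given a bound on $\|U_\pi\|$, Lemma~\ref{lem:path} does not use finiteness of $\cS$. What should
replace Lemma~\ref{lem:reach} for infinite state spaces, and how much of the bias survives when
$\cQ_\pi$ is only approximately linear?

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2021)]{agarwal}
A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan.
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{JMLR}, 22, 2021.

\bibitem[Bhandari et~al.(2018)]{bhandari}
J.~Bhandari, D.~Russo, and R.~Singal.
A finite time analysis of temporal difference learning with linear function approximation.
In \emph{COLT}, 2018. arXiv:1806.02450.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

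\bibitem[Even-Dar et~al.(2009)]{evendar}
E.~Even-Dar, S.~Kakade, and Y.~Mansour.
Online Markov decision processes.
\emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem[Hamza and Chen(2026)]{hamza}
I.~Hamza and Z.~Chen.
Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal
assumptions. arXiv:2605.13639, 2026.

\bibitem[Hu et~al.(2022)]{hjt}
Y.~Hu, Z.~Ji, and M.~Telgarsky.
Actor-critic is implicitly biased towards high entropy optimal policies.
In \emph{ICLR}, 2022. arXiv:2110.11280.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan.
Provably efficient reinforcement learning with linear function approximation.
In \emph{COLT}, 2020. arXiv:1907.05388.

\bibitem[Ju and Lan(2025)]{ju}
C.~Ju and G.~Lan.
Auto-exploration for online reinforcement learning. arXiv:2512.06244, 2025.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
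Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Kudashkina et~al.(2021)]{kudashkina}
K.~Kudashkina, Y.~Wan, A.~Naik, and R.~S. Sutton.
Planning with expectation models for control. arXiv:2104.08543, 2021.

\bibitem[Lee and Orabona(2025)]{lee25}
W.-C. Lee and F.~Orabona.
A robust $\widetilde{\mathcal O}(1/\sqrt T)$ rate for unprojected TD learning with linear
function approximation. arXiv:2506.01052, 2025.

\bibitem[Lee and Orabona(2026)]{lee26}
W.-C. Lee and F.~Orabona.
A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via
Polyak--Ruppert averaging. arXiv:2606.24981, 2026.

\bibitem[Li and Lan(2023)]{li}
Y.~Li and G.~Lan.
Policy mirror descent inherently explores action space. arXiv:2303.04386, 2023.

\bibitem[Mitra(2024)]{mitra}
A.~Mitra.
A simple finite-time analysis of TD learning with linear function approximation.
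arXiv:2403.02476, 2024.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Schapire and Warmuth(1996)]{schapire}
R.~E. Schapire and M.~K. Warmuth.
On the worst-case analysis of temporal-difference learning algorithms.
\emph{Machine Learning}, 22:95--121, 1996.

\bibitem[Sun and Bagnell(2015)]{sun}
W.~Sun and J.~A. Bagnell.
Online Bellman residual algorithms with predictive error guarantees. In \emph{UAI}, 2015.

\bibitem[Sutton(1988)]{sutton}
R.~S. Sutton.
Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3:9--44, 1988.

\bibitem[Telgarsky(2022)]{telgarsky}
M.~Telgarsky.
Stochastic linear optimization never overfits with quadratically-bounded losses on general data.
In \emph{COLT}, 2022. arXiv:2202.06915.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr}
J.~N. Tsitsiklis and B.~Van~Roy.
An analysis of temporal-difference learning with function approximation.
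\emph{IEEE Transactions on Automatic Control}, 42(5), 1997.

\end{thebibliography}

\appendix

\section{Background proof: the policy $\barpi$}

\begin{proof}[Proof of Lemma~\ref{lem:maxent}]
By Bellman optimality \citep[Chapter~6]{puterman}, a policy is optimal exactly when, in each
state $s$, it is supported on the set $\cA_s$ of maximizers of the optimal $Q$ function. The
uniform distribution is the unique entropy maximizer on $\cA_s$. Every optimal $\pi$ satisfies
$\barpi\ge\pi/k$, hence $P_\barpi\ge P_\pi/k$, so $P_\barpi$ is irreducible by
Assumption~\ref{ass:mdp}.
\end{proof}

\section{Mirror descent proof}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
Hoeffding's lemma states that $\ln\E e^X\le\E X+b^2/2$ whenever $|X|\le b$
\citep[Lemma~A.1]{cbl}. Since $|\hQ_i|\le\|\hU_i\|$, in each state $s'$ we have
\begin{align*}
K_{s'}(\barpi,\pi_{i+1})-K_{s'}(\barpi,\pi_i)
&=\ln\sum_a\pi_i(s',a)e^{\theta\hQ_i(s',a)}-\theta\ip{\hQ_i}{\barpi}_{s'}\\
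&\le\theta\ip{\hQ_i}{\pi_i-\barpi}_{s'}+\frac{\theta^2}2\|\hU_i\|^2\\
&\le\theta\ip{\cQ_{\pi_i}}{\pi_i-\barpi}_{s'}+\Delta_i ,
\end{align*}
where the last step uses $|\pi_i-\barpi|\le\max\{\pi_i,\barpi\}\le\pi_i/c$. Average over
$s'\sim\vis$ and apply \eqref{eq:pdl}.
\end{proof}

\section{Sampling proofs}

\subsection{Reachability within KL balls}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Since $\vis(s)\ge1-\gamma$, each $\pi\in\cP$ has $K_s(\barpi,\pi)\le H\rho$ in every state. For
$a\in\cA_s$,
\[
\frac1k\ln\frac1{\pi(s,a)}\le\sum_{b\in\cA_s}\barpi(s,b)\ln\frac1{\pi(s,b)}
=K_s(\barpi,\pi)+\ln|\cA_s|\le H\rho+\ln k .
\]
So $\pi\ge c\,\barpi$ with $c:=e^{-k(H\rho+\ln k)}$, and therefore $P_\pi\ge cP_\barpi$. Take
$p:=c^n\min_{s,s'}\sum_{l=0}^{n-1}P_\barpi^l(s,s')$. This is positive because an irreducible
chain on $n$ states joins any two states by a path of length less than $n$.
\end{proof}

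\subsection{TD guarantees}

Let $\cF_j$ be the history up to and including $(s_j,a_j)$, but not $r_j$. It determines $D_j$
and $z_j$. Note that $\|x_j\|\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\xi_j:=r_j+\gamma\cQ_\pi(s_{j+1},a_{j+1})-\cQ_\pi(s_j,a_j)$. As a difference of two numbers
in $[0,H]$, it satisfies $|\xi_j|\le B$. The Bellman equation says that $\E[\xi_j\mid\cF_j]=0$,
so $\E z_j\xi_j=0$. By Assumption~\ref{ass:linear}, the TD update reads
\[
D_{j+1}=D_j-\eta g_jx_j,
\qquad\text{where}\quad
g_j:=z_j-\gamma\ip{x_{j+1}}{D_j}-\xi_j .
\]
In particular $\ip{x_{j+1}}{D_j}$ is within $\eta|g_j|$ of $z_{j+1}$. Expanding the square,
\begin{align}
\|D_{j+1}\|^2-\|D_j\|^2
&\le-2\eta z_jg_j+\eta^2g_j^2\notag\\
&\le-2\eta z_j(z_j-\gamma z_{j+1})+2\eta z_j\xi_j+\eta^2\bigl(2|z_jg_j|+g_j^2\bigr).
\label{eq:step}
\end{align}

Let $R^2:=\max\{B^2,\ \max_{j\le2N}\E\|D_j\|^2\}$, which is finite because each iterate is a
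bounded random variable. For $j\le2N$, the bounds $|z_j|\le\|D_j\|$ and $|g_j|\le2\|D_j\|+B$ give
\[
\E z_j^2\le R^2,\qquad\E g_j^2\le9R^2,\qquad\E|z_jg_j|\le3R^2 .
\]
Insert \eqref{eq:telescope} into \eqref{eq:step}, take expectations, and sum over $j<m\le2N$.
Since $\|D_0\|\le B$,
\[
\E\|D_m\|^2+2\eta(1-\gamma)\sum_{j<m}\E z_j^2
\le B^2+\eta\gamma\,\E z_m^2+30N\eta^2R^2
\le B^2+\frac{R^2}2 .
\]
Maximizing over $m$ shows $R^2\le B^2+R^2/2$, that is, $R^2\le2B^2$. The last display is now the
first claim. The second follows from $\E\|D_{m+1}-D_m\|\le\eta\,\E|g_m|\le3\eta R\le5\eta B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:td}]
By convexity and Lemma~\ref{lem:path},
$\E\|\hU\|^2\le2\|U_\pi\|^2+\frac2N\sum_{j<N}\E\|D_j\|^2\le6B^2$.

For the second bound, fix $j<N$. By Lemma~\ref{lem:reach}, every pair $(s,a)$ satisfies
\[
\sum_{l=1}^n\Pr\bigl[(s_{j+l},a_{j+l})=(s,a)\bigm|\cF_j\bigr]
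=\pi(s,a)\,\E\Bigl[\,\sum_{l=0}^{n-1}P_\pi^l(s_{j+1},s)\Bigm|\cF_j\Bigr]
\ge p\,\pi(s,a).
\]
Multiply by $|s^\T D_ja|$, which $\cF_j$ determines, then sum over $(s,a)$ and take expectations.
This gives
\[
p\,\E\|D_j\|_\pi\le\sum_{l=1}^n\E|\ip{x_{j+l}}{D_j}|\le\sum_{l=1}^n\E|z_{j+l}|+5n^2\eta B,
\]
where the last step uses $\E\|D_{j+l}-D_j\|\le5n\eta B$, valid by Lemma~\ref{lem:path} because
$j+l<2N$. For each $l\le n$, Cauchy--Schwarz and Lemma~\ref{lem:path} give
\[
\frac1N\sum_{j<N}\E|z_{j+l}|\le\Bigl(\frac1N\sum_{j<2N}\E z_j^2\Bigr)^{1/2}
\le\frac{B\sqrt H}{\sqrt{\eta N}} .
\]
Finally, average over $j<N$, and use $\|\hU-U_\pi\|_\pi\le\frac1N\sum_{j<N}\|D_j\|_\pi$ together
with $5\eta\le1/\sqrt N\le1/\sqrt{\eta N}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We first prove \eqref{eq:general}, so let $N\ge n$ and $\eta\le1/(10\sqrt N)$. Define $\Delta_i$
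using the constant $c$ of Lemma~\ref{lem:reach}, and let $G_i$ be the event that $L_i(s)\le\rho$
for all $s$. Since $\barpi$ is optimal, the value terms in $L_i(s)$ are nonnegative, so
$\pi_i\in\cP$ on $G_i$.

The history up to $(s_{i,0},a_{i,0})$, without $r_{i,0}$, determines $\pi_i$ and $G_i$. Given
this history, round $i$ is distributed as the first $N$ steps of the process in
Section~\ref{sec:sampling} with $\pi=\pi_i$. (It does not matter that $a_{i,0}$ was drawn by the
previous policy, as the starting pair there is arbitrary.) Lemma~\ref{lem:td} therefore gives
\[
\E\bigl[\mathbf 1_{G_i}\Delta_i\bigr]\le C\Bigl(\frac\theta{\sqrt{\eta N}}+\theta^2\Bigr),
\qquad\text{where }C:=\max\{C_0/c,\ 3B^2\}.
\]
Suppose \eqref{eq:main} fails, and let $i\le t$ be the first index with $L_i(s)>\rho$ for some
$s$. Then $G_j$ holds for all $j<i$, so Lemmas~\ref{lem:reach} and~\ref{lem:md} apply in those
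rounds. As $L_0(s)\le\ln k$,
\[
1\le H^2<L_i(s)-L_0(s)\le\sum_{j<i}\Delta_j\le\sum_{j<t}\mathbf 1_{G_j}\Delta_j .
\]
Markov's inequality applied to the last sum yields \eqref{eq:general}.

Now choose
\[
N:=n\lceil t^2\ln t\rceil,\qquad
\eta:=\frac1{10\sqrt{N\ln N}},\qquad
\theta:=\frac1{7C\,t^{13/16}(\ln t)^{1/4}} .
\]
For $t\ge2$ we have $N\ge t^2\ln t>e$, so \eqref{eq:general} applies. Since $x/\ln x$ increases
for $x\ge e$, also $N/\ln N\ge t^2/3$, whence $\eta N\ge t/25$. Lastly, $(\ln2)^{-1/4}\le7/6$
gives $\theta\sqrt t\le t^{-5/16}/(6C)\le1$. The failure probability is thus at most
\[
C\bigl(5\theta\sqrt t+\theta^2t\bigr)\le6C\theta\sqrt t\le t^{-5/16}\le t^{-1/8}.\qedhere
\]
\end{proof}

\section{Linear first moments do not suffice}

This appendix explains the form of Assumption~\ref{ass:linear}, and is not used in the proof of
Theorem~\ref{thm:main}. A related limitation of expected next states, in planning with action
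values, was observed by \citet{kudashkina}.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $\gamma=9/10$, take the states $s_y=(1/2,\,y/8)$ for $y=-4,-1,1,4$, and label the two actions
$\sigma=\pm1$. The reward is $1/2+\sigma y/8=s_y^\T(1,\sigma)\in[0,1]$. In these four states, in
order, call the actions $-1,+1,-1,+1$ \emph{good}. After a good action, the next state is uniform
on all four states. After the other action, it is uniform on $\{s_{-1},s_1\}$. Either way its
mean is $(1/2,0)$, the projection of the current state onto the first axis. So
\eqref{eq:moments} holds.

Under the policy which always takes the good action, the next state does not depend on the
current one. Its value is therefore a constant plus its immediate reward, which is $1$ at
$s_{\pm4}$ and $3/8$ at $s_{\pm1}$. The mean value over all four states thus exceeds the mean
over $s_{\pm1}$ by $5/16$. Deviating once gains at most $1/4$ in immediate reward and loses
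$\frac9{10}\cdot\frac5{16}=\frac9{32}$ afterwards, for a net loss of at least $1/32$. By Bellman
optimality, this policy is the unique optimal policy $\barpi$. Its chain is irreducible and
aperiodic.

Under a linear softmax policy $\pi$, the probability of action $+1$ at $s_y$ is monotone in $y$,
whereas the good actions alternate. So in some state $s$, the good action has probability at most
$1/2$, and there
\[
\cV_\pi(s)\le\ip{\cQ_\barpi}{\pi}_s\le\cV_\barpi(s)-\frac1{64}.
\]
All terms on the left of \eqref{eq:main} are nonnegative, so summing it over the four states at
$i=t$ would give $\theta t/640\le4(\ln2+100)$. This is false when $\theta t$ is large, and
$\theta t\to\infty$ for the step sizes of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
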